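# Valuation and operation of hydroelectric plant with foresight of a Brownian price: a square-root formula and an arcsine law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horsley and Wrobel showed that a continuous electricity price gives definite rents to the reservoir and the turbine of a hydro plant. Here these rents are calculated for a price with a nondegenerate Brownian component. As in their model, the price path is known in advance, the head is constant, and the inflow lies strictly between zero and the turbine capacity. As the reservoir capacity $K$ tends to zero, the gain from storage is asymptotically an explicit multiple of $\sqrt K$, and half of it accrues to the reservoir. In the same limit the optimal stock has the arcsine distribution, whatever the inflow, the turbine and the volatility.

With a driftless Brownian price and a constant inflow, both laws hold over a long cycle for every $K$. At linear capacity costs, storage then pays if and only if the price's variance rate exceeds $2\pi$ times the product of the two unit costs. On an infinite horizon, the rents from successive fillings are independent exponential variables. Finally, for any $K$ and any Itô price with continuous positive volatility and square-integrable drift, whatever rent the reservoir earns inside the cycle is earned on a set of times of Hausdorff dimension $1/2$.

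*Keywords:* Storage hydro, capacity rents, perfect foresight, arcsine law, stable processes.

*Mathematics Subject Classification:* Primary 90B05. Secondary 60J65, 60G52, 90C31.

## 1 Introduction

Koopmans [8] proposed that a hydro plant be valued by the rents of its fixed inputs. Horsley and Wrobel [7] made those rents definite for a plant that sells at a given price $p$. When $p$ is continuous, water has a unique shadow price $\psi$, and a unit of reservoir earns the sum of the rises of $\psi$. For a piecewise monotone $p$, they obtain $\psi$ by flattening each peak and each trough.

The continuous prices of stochastic models are not piecewise monotone. They have peaks in every interval and infinite variation. The uniqueness theorem still applies, but it does not tell us the size of the rents. Nor does it describe the set of times when the reservoir is full, whose possible complexity is set aside in [7, footnote 33] as a technical matter. This paper asks how much a reservoir earns from such a price, when it earns it, and how full it is kept.

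The answers are explicit. Suppose that the price has a continuous, strictly positive volatility $\sigma(t)$, and that the inflow $e(t)$ is continuous and strictly between zero and the turbine capacity $k$. A reservoir of small capacity $K$ then adds

$$\sqrt K\int_0^T\sigma(t)\,\frac{\pi\sqrt{2k}}{\Gamma(\gamma(t))\,\Gamma(\tfrac12-\gamma(t))}\,dt,\qquad\text{where }\sin^2\pi\gamma(t)=\frac{e(t)}k,$$

to the operating profit, to leading order (Theorem 2). The load factor $e/k$ enters this formula in a complicated way. Yet it drops out of the limiting distribution of the stock, which is always the arcsine law (Theorem 1). Seasonal patterns, mean reversion and price jumps of bounded variation affect neither limit.

The remaining results hold at every reservoir size. For a continuous Itô price, the times of a full reservoir have dimension at most $1/2$, with equality wherever rent is earned (Theorem 5). For a Brownian price and a constant inflow, there is a long-run test for investment that does not involve the size of the river (Corollary 4), and the rents from successive fillings are independent and exponential (Theorem 6).

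Earlier work on storage with a known price is largely algorithmic [4, 5]. The device of trying a constant water price, and seeing which stock constraint fails first, is taken from Cruise, Flatley, Gibbens and Zachary [4]. For independent prices in discrete time, Anunrojwong, Kumar and Kumar [1, Lemma F.1] express the law of a marginal stock value as a hitting probability. The dual programme of [7] is also a continuous-time form of quantile total-variation denoising, whose discrete solutions are characterized pointwise in [6]. I know of no earlier calculation of the profit or the stock distribution for a Brownian price with finite limits on both the stock and the flows.

The closest exact result corresponds to an unlimited turbine. Each unit of water is then sold at the best price in a window of length $K/e$. The position of a Brownian extremum in a moving window has Lévy's arcsine law, and the resulting process is analysed by Pitman and Tang [12]. With a finite turbine, units of water compete for the same selling times, and that description fails. Exact results are also known for the taut string around a Brownian path [10, 14], where it is the cumulative inflow, and not the price, that would be Brownian.

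The main outside ingredient used here is Rogozin's exit formula [13]. Related exit laws for Brownian functionals are in Lachal [9]. The proof of Theorem 6 splits the path at extrema of a given depth, following Neveu and Pitman [11] and Schertzer [14]. It also borrows Bertoin's idea [3] of varying the level in such a splitting. The dimension $1/2$ has a precedent in Sinai's work on the Burgers equation [15].

Section 2 sets out the model, and Section 3 explains the method informally. Sections 4 and 5 give the distributions and the rents. Sections 6 and 7 describe how the rent accrues over time. All proofs are in the Appendix.

## 2 The plant and its price

Write $K>0$ and $k$ for the capacities denoted in [7] by $k_{\rm St}$ and $k_{\rm Tu}$. The inflow $e$ is a given continuous function on the cycle $[0,T]$, with $0<e<k$. The operating profit $\Pi$ is the maximum of $\int_0^Tpy\,dt$ over outputs $y$ and stocks $s$ such that

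$$0\le y\le k,\qquad \dot s=e-y,\qquad 0\le s\le K,\tag{1}$$

and $s(0)=s(T)$. There is no spillage. Adding a constant to $p$ therefore changes neither the optimal operation nor the capacity rents, and the sign of $p$ is immaterial.

The following facts are from [7, Propositions 3–5]. For a bounded measurable $p$, there is an optimal stock $s$ and an optimal water price $\psi$ of bounded variation. At a jump, $\psi$ is given a value between its one-sided limits. Every optimal pair, extended periodically, satisfies

$$y=k\ \text{ a.e. on }\{p>\psi\},\qquad y=0\ \text{ a.e. on }\{p<\psi\},\tag{2}$$

$$\psi\text{ is nondecreasing on open intervals where }s>0,\text{ and nonincreasing on those where }s<K.\tag{3}$$

**Definition** A pair $(s,\psi)$ on an interval of time is *supported* if it satisfies (1)–(3).

The unit rents of the reservoir and the turbine are

$$R_{\rm St}=\operatorname{Var}_c^+(\psi),\qquad R_{\rm Tu}=\int_0^T(p-\psi)^+dt,$$

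where $\operatorname{Var}_c^+$ is the total rise around the cycle. They are supergradients of the concave function $\Pi$ in $K$ and $k$ [7, (72)]. If $p$ is continuous, they are its derivatives, and $\psi$ is unique [7, Lemma 8 and Theorem 9]. By [7, Corollary 7], the *gain from storage* is

$$G:=\Pi-\int_0^Tpe\,dt=KR_{\rm St}+\Lambda,\qquad \Lambda:=\int_0^T\big[e(\psi-p)^++(k-e)(p-\psi)^+\big]dt.\tag{4}$$

The price is a sample path of

$$p(t)=D(t)+\int_0^t\sigma\,dW.\tag{5}$$

Here $W$ is a Brownian motion, and $\sigma$ is adapted, continuous and strictly positive. The process $D$ is adapted and right-continuous, with paths of bounded variation. It can carry a seasonal pattern, a mean-reverting drift and spikes. Where solutions are nonunique, the results apply to any measurable choice. The *Brownian case* means that $D$, $\sigma$ and $e$ are constants.

The programme is solved path by path. So the values below are those of perfect foresight, as in [7].

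**Notation** Put

$$\gamma=\frac1\pi\arcsin\sqrt{\frac ek},\qquad\beta=\frac12-\gamma,\qquad H(k,e)=\frac{\pi\sqrt{2k}}{\Gamma(\beta)\Gamma(\gamma)}=\sqrt{2(k-e)}\;\frac{\Gamma(\gamma+\frac12)}{\Gamma(\gamma)}.\tag{6}$$

The two forms of $H$ agree by the reflection formula.

## 3 Heuristics for the stock and the water value

Suppose that water is priced at a constant $u$. The turbine then runs exactly when $p>u$, and the cumulative change in stock is

$$A_u(t):=\int_0^t\big(e-k\,1_{\{p>u\}}\big)\,d\tau.\tag{7}$$

Start this policy from a stock $z$ at time $t$. A high $u$ makes the reservoir overflow, and a low $u$ makes it run dry. The borderline price is what the marginal unit of water is worth to the future. The same experiment in reversed time gives what that unit has cost in the past. The optimal stock should be below $z$ when the worth is less than the cost.

For a Brownian price these two quantities, measured from $p(t)$, are independent. Each is found by watching $A_u$ at the times when $p=u$, where it moves as a stable process of index $1/2$. The load factor sets the asymmetry of this process, through the pair $(\beta,\gamma)$. Time reversal exchanges the roles of $\beta$ and $\gamma$. The comparison of past with future then involves only their sum, which is $1/2$ for every plant.

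A small reservoir fills and empties in a time of order $K$. Over such a time, the price (5) is nearly Brownian and moves by about $\sigma\sqrt K$. This accounts for the square root, and for the disappearance of $D$.

## 4 Distribution of the water stock and of the water price

Let $Y$, $Y'$ and $N$ be independent, with $Y$ and $Y'$ distributed as $\mathrm{Beta}(\beta,\gamma)$ and $N$ standard normal. Put

$$\Delta=Y+Y'-1,\qquad \Theta_e=\frac{|N|}2\left(\sqrt{\frac{\Delta^+}{e}}-\sqrt{\frac{\Delta^-}{k-e}}\right).\tag{8}$$

**Theorem 1 (Arcsine law for the stock)** *Assume (5). For every interval $J\subseteq[0,T]$, every $z\in(0,1)$ and every real $u$, the following hold in probability as $K\to0$:*

$$\operatorname{meas}\{t\in J:s(t)\le zK\}\to\operatorname{meas}(J)\cdot\frac2\pi\arcsin\sqrt z,\tag{9}$$

$$\operatorname{meas}\{t\in J:\psi(t)-p(t)\le u\,\sigma(t)\sqrt K\}\to\int_JP(\Theta_{e(t)}\le u)\,dt.\tag{10}$$

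Since $J$ is arbitrary, the limiting stock distribution is the same in the wet season as in the dry one. In either, the reservoir is within a tenth of being full or empty for about 41% of the time.

## 5 Marginal capacity values in closed form

If $p$ has bounded variation, then $G\le K\operatorname{Var}_c^+(p)$, because $\psi=p$ is feasible for the dual programme. Under (5), the first unit of reservoir has an infinite marginal value.

**Theorem 2 (Profit and rents of a small reservoir)** *Assume (5), and put $V=\int_0^T\sigma(t)H(k,e(t))\,dt$. In probability as $K\to0$,*

$$\frac G{\sqrt K}\to V,\qquad \sqrt K\,R_{\rm St}\to\frac V2,\qquad\frac{R_{\rm Tu}}{\sqrt K}\to\int_0^T\sigma(t)\frac{\partial H}{\partial k}(k,e(t))\,dt,$$

*where*

$$\frac{\partial H}{\partial k}=\frac H{2k}\left[1+\frac{\tan\pi\gamma}{\pi}\left(\frac{\Gamma'(\gamma)}{\Gamma(\gamma)}-\frac{\Gamma'(\beta)}{\Gamma(\beta)}\right)\right].$$

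At a load factor of one half, $H=\pi\sqrt{2k}/\Gamma(1/4)^2\approx0.338\sqrt k$. The reservoir and the turbine then share the limiting gain equally.

In the Brownian case, a long cycle can take the place of a small reservoir.

**Corollary 3 (Long cycle, any reservoir)** *In the Brownian case, fix $K>0$ and let $T\to\infty$. In probability,*

$$G/T\to\sigma H\sqrt K,\qquad R_{\rm St}/T\to\frac{\sigma H}{2\sqrt K},$$

*and the fraction of time with $s\le zK$ tends to $(2/\pi)\arcsin\sqrt z$.*

The investment problem of [7, Section 9] now has an explicit objective. Let $c_{\rm St}>0$ and $c_{\rm Tu}>0$ be the costs of the two capacities, per unit of capacity and of time. The benchmark is a run-of-river plant, which has $K=0$ and $k=e$.

**Corollary 4 (When storage pays)** *In the Brownian case, the long-run net gain*

$$\sigma H(k,e)\sqrt K-c_{\rm St}K-c_{\rm Tu}(k-e)$$

*is positive for some $K>0$ and $k>e$ if and only if*

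$$\sigma^2>2\pi\,c_{\rm St}\,c_{\rm Tu}.$$

*For a given $k>e$, the best reservoir is $K=(\sigma H/2c_{\rm St})^2$.*

## 6 The times at which the reservoir earns its rent

Let $F$ and $E$ be the sets of times in $(0,T)$ when the reservoir is full and empty. The reservoir's rent accrues according to the measure $(d\psi)^+$, which on $(0,T)$ is carried by $F$. In the solution pictured in [7], $F$ and $E$ consist of intervals on which the plant coasts, with $y=e$. Under an Itô price those intervals disappear.

**Theorem 5 (Dimension of the rent-earning times)** *Assume (5), with $D$ absolutely continuous and $\int_0^T\dot D^2dt<\infty$ almost surely. For any fixed $K>0$, almost surely:*

1. *$F$ and $E$ have Hausdorff dimension at most $1/2$, and $y\in\{0,k\}$ almost everywhere.*
2. *On $(0,T)$, the measure $(d\psi)^+$ vanishes on every Borel set of dimension less than $1/2$. Hence $\dim(F\cap J)=1/2$ for every interval $J\subseteq(0,T)$ on which the reservoir earns a positive rent.*

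## 7 The rent from one filling

Consider the Brownian case on the horizon $[0,\infty)$, starting with a full reservoir. Operation is described by a supported pair. Conditions (2)–(3) make such a pair optimal over each finite period, given its stocks at the two ends.

Let $t_1$ be the first time the reservoir is empty, $t_2$ the next time it is full, $t_3$ the next time it is empty, and so on. Put

$$X_i=|\psi(t_{i+1})-\psi(t_i)|.$$

For even $i$, this is the unit rent earned between a filling and the next emptying. For odd $i$, it is the intervening fall in the water price.

**Theorem 6 (Exponential rents)** *In the Brownian case, fix $K>0$. Almost surely there is a unique supported pair on $(0,\infty)$ with $s(0)=K$. The variables $X_1,X_2,\dots$ are independent and exponential, with mean $\sigma\sqrt K/H$. The number of complete fillings per unit time tends in probability to $H^2/2K$.*

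*Comment:* As $k\to\infty$, $H$ tends to $\sqrt{2e/\pi}$. The gain $\sigma H\sqrt K$ becomes $e$ times the expected maximum of $\sigma W$ over a window of length $K/e$. The time per filling becomes $\pi K/e$, which agrees with the mean spacing of Brownian extrema in [12, (1.14)], a result due to Leuridan. These are checks on the constants and are not used below.

## 8 Conclusions

When the price has a Brownian component and is known in advance, the rents of a small reservoir and its turbine can be calculated from the volatility and the inflow, without solving the operation programme. The limiting distribution of the stock requires no data at all. In the Brownian case the long-run formulae hold for every size of reservoir, and they decide whether storage is worth building.

The results also cover a lossless pumped store, with charging limit $e$ and discharging limit $k-e$. They do not cover conversion losses or operation without foresight. For a mean-reverting price, the value formula is proved only as $K\to0$.

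## A Proofs

For any supported pair, (2) and (7) give

$$s-A_u\text{ is nondecreasing on intervals where }\psi>u,\text{ and nonincreasing on those where }\psi<u.\tag{11}$$

The problem is symmetric under $(p,\psi,s,e)\mapsto(-p,-\psi,K-s,k-e)$. Mirror-image arguments are omitted.

For $0<z<K$, the *trial path* from $(t,z)$ at price $u$ is $\tau\mapsto z+A_u(\tau)-A_u(t)$. It can be followed forwards or backwards from $t$. It *overflows* if it exceeds $K$ before first reaching $0$. It *runs dry* if it falls below $0$ before first reaching $K$.

**Lemma 7 (Comparison with trial paths)** *Let $(s,\psi)$ be supported on $\mathbb R$. For trials from $(t,z)$, and for $u'<u$:*

*(a) If the forward trial at $u'$ and the backward trial at $u$ both overflow, then $s(t)<z$.*

*(b) If the forward trial at $u$ and the backward trial at $u'$ both run dry, then $s(t)>z$.*

*(c) If at $u$ the forward trial overflows and the backward trial runs dry, then $\psi(t)\le u$.*

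*(d) If at $u$ the forward trial runs dry and the backward trial overflows, then $\psi(t)\ge u$.*

**Proof.** Suppose that $s(t)\ge z$ and $\psi(t)>u$. By (3), $\psi>u$ until $s$ next reaches $0$. Until then the trial path is at most $s$, by (11). So it cannot exceed $K$ before reaching $0$.

If instead $s(t)\ge z$ and $\psi(t)<u$, then $\psi<u$ back to the previous zero of $s$. The backward trial is then at most $s$ over that period. Thus, when $s(t)\ge z$, a forward overflow implies $\psi(t)\le u$, and a backward overflow implies $\psi(t)\ge u$.

Similarly, when $s(t)\le z$, running dry forwards implies $\psi(t)\ge u$, and running dry backwards implies $\psi(t)\le u$. These four implications give (a)–(d). ∎

Put $c=1/\min_t\min(e,k-e)$. Apply (c) and (d) with $z=K/2$, and with $u$ above or below all the prices within time $cK$ of $t$. This gives

$$|\psi(t)-p(t)|\le\operatorname{osc}\big(p;[t-cK,t+cK]\big).\tag{12}$$

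Rogozin's formula [13] is used in the following form. Let a strictly stable process of index $\beta+\gamma<1$, with $\beta,\gamma>0$, have Lévy density proportional to

$$\big(\sin(\pi\gamma)1_{\{x>0\}}+\sin(\pi\beta)1_{\{x<0\}}\big)\,|x|^{-1-\beta-\gamma}.$$

Started at $z\in(0,1)$, it leaves $[0,1]$ upwards with probability $P(Y<z)$, where $Y\sim\mathrm{Beta}(\beta,\gamma)$.

**Lemma 8 (Outcome of a Brownian trial)** *Let $p$ be a standard Brownian motion, $K=1$, and $e$ constant. Put $a=e$ and $b=k-e$. Put $\chi(u)=au^2/2$ for $u\ge0$, and $\chi(u)=-bu^2/2$ for $u<0$. The forward trial from $(0,z)$ at $u$ overflows with probability*

$$P\big(Y<z+\chi(u)/g\big),\tag{13}$$

*where $g\sim\mathrm{Gamma}(1/2)$ is independent of $Y$. Otherwise it almost surely runs dry.*

**Proof.** Take first $u=0$. At the inverse local time of $p$ at zero, $A_0$ equals $aS-bS'$. Here $S$ and $S'$, the times spent below and above zero, are independent and identically distributed stable subordinators of index $1/2$. The weights of positive and negative jumps are in the ratio $\sqrt a:\sqrt b=\sin\pi\gamma:\sin\pi\beta$. Since $A_0$ is monotone on each excursion of $p$, the trial leaves $[0,1]$ on the same side as this stable process. Rogozin's formula applies.

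For general $u$, the price first reaches $u$ at a time distributed as $u^2/2g$. Until then the trial moves monotonically, by $\chi(u)/g$ in all. By the strong Markov property, (13) is the probability of leaving $[0,1]$ upwards.

Finally, an upward exit from $z-\varepsilon$ implies an overflow from $z$. A downward exit from $z+\varepsilon$ implies running dry from $z$. Both assertions follow because (13) is continuous in $z$. ∎

**Proof of Theorem 1 (Arcsine law for the stock).**

*Step 1: the stock under a two-sided Brownian price.* Work in the setting of Lemma 8, with time running over $\mathbb R$. One minus the backward trial from $z$ is a forward trial from $1-z$, driven by an independent Brownian motion.

Fix $z$. Let $U$ be the infimum of the rational $u$ at which the forward trial overflows. Let $U'$ be the infimum of those at which the backward trial runs dry. Both events increase with $u$. So $U$ and $U'$ are independent, and by (13),

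$$\chi(U)\overset d=g(Y-z),\qquad\chi(U')\overset d=g'(Y'-1+z),$$

where $(g',Y')$ is an independent copy of $(g,Y)$.

Because $\beta+\gamma=1/2$, the variables $g_\beta=gY$ and $g_\gamma=g(1-Y)$ are independent gamma variables with shapes $\beta$ and $\gamma$. The same holds with primes. Therefore

$$\begin{aligned}P(U<U')&=P\big((1-z)g_\beta-zg_\gamma<zg'_\beta-(1-z)g'_\gamma\big)\\&=P\left(\frac{g_\beta+g'_\gamma}{(g_\beta+g'_\gamma)+(g_\gamma+g'_\beta)}<z\right)=\frac2\pi\arcsin\sqrt z,\end{aligned}\tag{14}$$

since the two bracketed sums are independent $\mathrm{Gamma}(1/2)$ variables.

On $\{U<U'\}$, the hypothesis of Lemma 7(a) holds almost surely for some rational $u'<u$. On $\{U>U'\}$, that of (b) does. A tie has probability zero.

*Step 2: the water price.* Now fix $u$. Let $Z$ be the infimum of the rational $z\in(0,1)$ from which the forward trial overflows, with $Z=1$ if there are none. Let $Z'$ be the supremum of those from which the backward trial runs dry, with $Z'=0$ if there are none.

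By (13), $Z$ and $Z'$ are distributed as $Y-\chi(u)/g$ and $1-Y'+\chi(u)/g'$, each clipped to $[0,1]$. Whatever the sign of $u$, they cannot be clipped at the same end. Also $1/g+1/g'\overset d=8/N^2$, by the additivity of Brownian hitting times. Since $\chi(\Theta_e)=N^2\Delta/8$,

$$P(Z<Z')=P\big(\Delta<8\chi(u)/N^2\big)=P(\Theta_e<u).\tag{15}$$

On $\{Z<Z'\}$, the hypothesis of (c) holds almost surely for some rational $z$. On $\{Z>Z'\}$, that of (d) does. Again a tie has probability zero.

*Step 3: the general price.* For $t\in(0,T)$, put

$$B_K^t(r)=\frac{p(t+Kr)-p(t)}{\sigma(t)\sqrt K}.$$

For almost every $t$, $D$ is almost surely differentiable at $t$. At such a $t$, continuity of $\sigma$ shows that $B_K^t(r)-(W(t+Kr)-W(t))/\sqrt K$ tends to zero in probability, locally uniformly in $r$. So, for almost every pair $t\ne t'$, the processes $B_K^t$ and $B_K^{t'}$ converge jointly to independent two-sided Brownian motions.

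Take the trial from $(t,zK)$ at price $p(t)+u\sigma(t)\sqrt K$, and measure both time and stock in units of $K$. It becomes

$$z+\int_0^r\big(e(t+K\tau)-k1_{\{B_K^t(\tau)>u\}}\big)d\tau.$$

Brownian motion spends no time at a given level. These paths therefore converge in law to the trials of Steps 1 and 2, with inflow $e(t)$. The convergence is locally uniform, and joint for countably many $u$.

Overflowing and running dry are open conditions on a path. Consider the events that the hypotheses of (a) and of (b) hold at $t$ for some rational parameters. They are mutually exclusive. The lower limits of their probabilities are at least (14) and its complement, so both probabilities converge. The same argument applies to the four joint events at $(t,t')$, and shows that the covariances tend to zero.

By bounded convergence, the time in $J$ spent in either event converges in mean square to the integral of its limiting probability. Lemma 7 now gives (9).

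The events (c) and (d) are treated in the same way, using (15). They are mutually exclusive because trials increase with $z$. Applying (c) at $u$ and (d) at $u+\varepsilon$ gives (10), since $\Theta_e$ has no atoms. ∎

**Proof of Theorem 2 (Profit and rents of a small reservoir).**

*Step 1: the constant.* With $a=e$ and $b=k-e$, we show that

$$\mathsf E\big[a\Theta_e^++b\Theta_e^-\big]=H/2.\tag{16}$$

By (8), the left side is $\mathsf Ef(1-Y')/\sqrt{2\pi}$, where

$$f(z)=\mathsf E\sqrt{a(Y-z)^+}+\mathsf E\sqrt{b(z-Y)^+}.$$

Euler's integral, with $\mathrm B$ the beta function, gives

$$\int_0^1x^{\beta-1}(1-x)^{-1/2}(1-zx)^{-\beta-1/2}dx=\mathrm B(\beta,\tfrac12)(1-z)^{-\beta}.$$

From this and its mirror image,

$$\mathsf E\big[(z-Y)^{-1/2};Y<z\big]=\frac{\sin\pi\gamma}{z^{\gamma}(1-z)^{\beta}},\qquad \mathsf E\big[(Y-z)^{-1/2};Y>z\big]=\frac{\sin\pi\beta}{z^{\gamma}(1-z)^{\beta}}.$$

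Since $\sqrt b\sin\pi\gamma=\sqrt a\sin\pi\beta$, the absolutely continuous function $f$ has derivative zero. Hence $f\equiv f(1)=\sqrt{\pi b}\,\Gamma(\gamma+\frac12)/\Gamma(\gamma)$, which proves (16).

*Step 2: convergence of $\Lambda$.* Put $\xi=(\psi-p)/(\sigma\sqrt K)$, so that

$$\Lambda/\sqrt K=\int_0^T\sigma\,[e\xi^++(k-e)\xi^-]\,dt.$$

If $\xi$ is truncated at $\pm M$, this converges in probability to the corresponding truncated expectation for $\Theta_{e(t)}$. To see it, integrate (10) over $u$, and approximate the continuous weights $\sigma e$ and $\sigma(k-e)$ by step functions.

To remove the truncation, let $\Omega_n$ be the event that $1/n\le\sigma\le n$ throughout and $\operatorname{Var}(D)+\sup|p|\le n$. These events increase to an event of probability one. On $\Omega_n$, the oscillation in (12) is bounded by the sum of three terms:

- The oscillation of $\int(\sigma\wedge n)\,dW$, whose second moment is $O(K)$.
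- The variation of $D$ over the window, whose integral over $t$ is $O(K)$.
- The jump of the periodic extension of $p$ at the end of the cycle, whose contribution also integrates to $O(K)$.

Hence

$$\mathsf E\Big[1_{\Omega_n}\int_0^T(|\xi|-M)^+dt\Big]\le C_n\big(M^{-1}+\sqrt K\big).$$

With (16), this gives

$$\mathsf E\big[1_{\Omega_n}\,|\Lambda(K)/\sqrt K-V/2|\big]\to0.\tag{17}$$

*Step 3: profit and rents.* The function $G$ is concave in $K$. By (4), $\Lambda=G-KG'$ at all but countably many $K$. So, for a small fixed $K_0$,

$$\frac{G(K)}{\sqrt K}=\sqrt K\,\frac{G(K_0)}{K_0}+\sqrt K\int_K^{K_0}\frac{\Lambda(x)}{x^2}\,dx.$$

By (17), the last term tends to $V$ in mean on each $\Omega_n$. This proves the first limit. The second follows from $KR_{\rm St}=G-\Lambda$.

For the third, concavity places $R_{\rm Tu}$ between the difference quotients of $G$ over $[k,k+h]$ and $[k-h,k]$. Apply the first limit at $k$ and $k\pm h$, and then let $h\to0$. The expression for $\partial H/\partial k$ follows from $\partial\gamma/\partial k=-\tan(\pi\gamma)/2\pi k$. ∎

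**Proof of Corollary 3 (Long cycle, any reservoir).** Divide time and stock by $T$, and price increments by $\sqrt T$. This gives the Brownian case on $[0,1]$, with reservoir $K/T$. The gain is divided by $T^{3/2}$, and $R_{\rm St}$ by $T^{1/2}$. Apply Theorems 1 and 2. ∎

**Proof of Corollary 4 (When storage pays).** Maximization over $K$ gives the stated capacity. By (6), the net gain is then

$$(k-e)\left[\frac{\sigma^2}{2c_{\rm St}}\left(\frac{\Gamma(\gamma+\frac12)}{\Gamma(\gamma)}\right)^2-c_{\rm Tu}\right].$$

The ratio of gamma functions increases strictly with $\gamma$, since $\log\Gamma$ is strictly convex. Its supremum over $\gamma<1/2$ is $1/\sqrt\pi$. ∎

In the remaining proofs $p$ is continuous. By the occupation-time formula it also has no plateau, which means that every set $\{p=u\}$ is null. Then (11) holds, for every $u$, with the weak inequalities $\psi\ge u$ and $\psi\le u$.

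We also use a fact from the proof of [7, Lemma 8]. In the interior of the time interval,

$$\psi\text{ is continuous, and }\psi=p\text{ whenever }s\in\{0,K\}.\tag{18}$$

The argument is local, so it applies to any supported pair. At a full time $t$, the reservoir cannot fill just afterwards or drain just before. Thus $\psi(t+)\le p(t)\le\psi(t-)$ by (2), whereas $\psi(t-)\le\psi(t+)$ by (3).

**Proof of Theorem 5 (Dimension of the rent-earning times).** By Girsanov's theorem and localization, we may take $D$ constant. Then $p$ is a Brownian motion $B$ run on the clock $\int\sigma^2dt$. This clock is bi-Lipschitz, so it preserves dimension.

*Step 1: reduction to constant slopes.* Let $t\in F$ and $u=p(t)$. Near $t$, the water price is nondecreasing, and $\psi(t)=u$. By (11), $A_u(\tau)-A_u(t)\le s(\tau)-K\le0$ on both sides of $t$. So $t$ is a local maximum of $A_{p(t)}$.

On the Brownian clock, the two slopes of $A_u$ are $e/\sigma^2$ and $-(k-e)/\sigma^2$. On a short interval, choose positive rationals with

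$$a_1\le e/\sigma^2\le a_2,\qquad b_2\le(k-e)/\sigma^2\le b_1.$$

Let $\varphi_i(x)$ equal $a_i$ for $x\ge0$ and $-b_i$ for $x<0$. Let $(\beta_i,\gamma_i)$ be the exponents (6) for $e=a_i$ and $k=a_i+b_i$. By continuity, the cycle can be covered by such intervals with $\gamma_2-\gamma_1$ as small as desired.

On one such interval, the Brownian time $\theta$ of each point of $F$ satisfies

$$\int_\theta^{\theta+r}\varphi_1(B_\theta-B_\tau)\,d\tau\le0\le\int_{\theta-r}^\theta\varphi_2(B_\theta-B_\tau)\,d\tau\qquad(0\le r\le r_0)\tag{19}$$

for some rational $r_0>0$. Only countably many constants are involved. It therefore suffices to show, for fixed constants, that the set of $\theta$ satisfying (19) has dimension at most

$$1-\gamma_1-\beta_2=\tfrac12+\gamma_2-\gamma_1.$$

*Step 2: covering.* Fix a small $\varepsilon>0$. Divide a bounded time range into intervals $[\theta_0,\theta_1]$ of length $\eta$. Almost surely, for small $\eta$, the oscillation of $B$ on each is at most $w=\eta^{1/2-\varepsilon}$. If such an interval contains a solution of (19), then for all $r\le r_0/2$,

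$$\int_{\theta_1}^{\theta_1+r}\varphi_1(B_{\theta_1}-w-B_\tau)\,d\tau\le b_1\eta,\qquad\int_{\theta_0-r}^{\theta_0}\varphi_2(B_{\theta_0}+w-B_\tau)\,d\tau\ge-a_2\eta.$$

These two events are independent.

Introduce an auxiliary reservoir of size $\kappa=\eta^\varepsilon$. On the first event, the trial from $\kappa-b_1\eta$ at relative price $-w$ does not overflow by time $r_0/2$. So it either runs dry or stays in $[0,\kappa]$ until that time. By Lemma 8 and scaling, it runs dry with probability

$$P\left(1-Y<\frac{b_1\eta}\kappa+\frac{b_1w^2}{2\kappa g}\right)\le C\eta^{(1-3\varepsilon)\gamma_1}.$$

This uses $P(1-Y<x)\le Cx^{\gamma_1}$, and $\mathsf Eg^{-\gamma_1}<\infty$ because $\gamma_1<1/2$.

To bound the probability of staying, divide time into blocks of length $4\kappa/\min(a_1,b_1)$. With conditional probability at least $1/2$, $B$ avoids the trial price during the second half of a block. That forces an exit. So the probability of staying is at most $C\exp(-\eta^{-\varepsilon}/C)$.

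The second event is bounded in the same way, with $\beta_2$ in place of $\gamma_1$. The expected number of intervals on which both occur is thus $O(\eta^{-1+(1-3\varepsilon)(\gamma_1+\beta_2)})$. Markov's inequality and the Borel–Cantelli lemma, along $\eta=2^{-n}$, give the required bound as $\varepsilon\to0$.

Hence $\dim F\le1/2$, and likewise $\dim E\le1/2$. On each component of the complement of $E\cup F$, the water price is constant. As $p$ has no plateau, $p\ne\psi$ almost everywhere. Part 1 follows from (2).

*Step 3: the lower bound.* Let $S\subseteq F$ be a Borel set of dimension less than $1/2$, lying in an interval where $\psi$ is nondecreasing. By (18),

$$(d\psi)^+(S)=\operatorname{meas}\psi(S)=\operatorname{meas}p(S).$$

This is zero, because $p$ is Hölder continuous of every order below $1/2$. Finitely many such intervals cover $F$, which proves Part 2. ∎

**Proof of Theorem 6 (Exponential rents).** Take $p(0)=0$. The idea is that the price path splits into independent parts whenever $\psi$ crosses a given level. The rise of $\psi$ then has no memory.

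*Step 1: existence.* Extend $p$ to negative times by a constant below $\min_{[0,cK]}p$, and solve the cyclic programme on $[-n,n]$. The stocks are uniformly Lipschitz. The water prices are locally bounded, by (12), and monotone on each interval shorter than $K/k$.

By the theorems of Arzelà–Ascoli and Helly, a subsequence converges, locally uniformly for $s$ and pointwise for $\psi$. Conditions (1)–(3) pass to the limit. Apply Lemma 7(b) at time $0$, with both trial prices between the chosen constant and $\min_{[0,cK]}p$. It gives $s(0)>z$ for every $z<K$, so $s(0)=K$.

*Step 2: crossing times and uniqueness.* Take any supported pair with $s(0)=K$, and put $\psi(0)=\psi(0+)$. Call a level $u$ *generic* if $u\notin\{0,\psi(0)\}$ and $\psi$ does not equal $u$ on an interval. All but countably many levels are generic. Fix one, and write $A=A_u$.

As $\psi$ is locally monotone, each time with $\psi=u$ is an isolated crossing. There $p=u$, and the stock is $K$ at an upward crossing and $0$ at a downward one. Count time $0$ as an upward crossing if $\psi(0)>u$. List the crossings as $\rho_1<\rho_2<\cdots$, so that the odd ones are upward, and put $\rho_0=0$. Two facts hold, together with their mirror images.

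(i) *On an interval where $\psi\le u$, $A$ never falls by as much as $K$.*

Indeed, for $t<t'$ in the interval, $A(t)-A(t')\le s(t)-s(t')\le K$. Equality would give $s(t')=0$. Then $t'$ could not be a crossing, and so $p(t')=\psi(t')<u$. Thus $A$ would be strictly increasing near $t'$, and a slightly earlier endpoint would give a fall greater than $K$.

(ii) *For odd $j$, $A\le A(\rho_j)$ on $[\rho_{j-1},\rho_j]$, $A<A(\rho_j)$ on $(\rho_j,\rho_{j+1}]$, and $A(\rho_{j+1})\le A(\rho_j)-K$.*

Indeed, $A(t)-A(\rho_j)\le s(t)-K$ on both intervals, by (11). If $A(t)=A(\rho_j)$ inside the second, then $s(t)=K$ and $p(t)=\psi(t)>u$. So $A$ would exceed $A(\rho_j)$ just before $t$, which is impossible.

Almost surely every $A_u$ is unbounded above and below. This holds for rational $u$ because the stable process of Lemma 8 oscillates, and then for all $u$ by monotonicity. So (i) shows that all the $\rho_j$, and hence all the $t_i$, are finite.

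Define stopping times, beginning with $d_0=0$. For odd $j$, let $d_j$ be the first time after $d_{j-1}$ at which $A$ is $K$ below its maximum since $d_{j-1}$. For even $j$, use a rise of $K$ above the minimum. By (i), (ii) and induction,

$$\rho_j<d_j\le\rho_{j+1},\tag{20}$$

and $\rho_j$ is the last maximum point of $A$ on $[d_{j-1},d_j]$ for odd $j$, or the last minimum point for even $j$.

So $p$ determines the crossings of all generic levels, and therefore determines $\psi$. It determines $s$ too: use (2) where $0<s<K$, and $\dot s=0$ almost everywhere elsewhere. This proves uniqueness.

*Step 3: what each part of the path determines.* Let $\rho=\rho_j(u)>0$. By uniqueness, $(s,\psi-u)$ after $\rho$ is a fixed functional of $p(\rho+\cdot)-u$. The functional depends only on the direction of the crossing.

Also, the pair on $[0,\rho]$ is determined by the price path stopped at $\rho$. To see this, take another generic level $u'$. Its crossings $\rho_i(u')$ with $d_i(u')\le\rho$ are known from the stopped path. By (20), at most one further crossing of $u'$ precedes $\rho$. Whether there is one is decided by parity and the sign of $\psi(\rho)-u'=u-u'$. If there is, it is the last maximum or minimum point of $A_{u'}$ between the latest $d_i(u')$ and $\rho$.

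*Step 4: independence of the two parts.* Let $u$ be a fixed level that is almost surely generic, and let $j$ be odd. For $t\ge d_{j-1}$, the process

$$\Xi(t)=\Big(p(t)-u,\ \max_{[d_{j-1},t]}A-A(t)\Big)$$

is continuous and strong Markov. Its transition law depends on neither $u$ nor $j$. The origin is recurrent for it, since $A$ is unbounded above. By scaling, the origin is then also regular for itself.

The event $\{\rho_j>0\}$ is the event that $\Xi$ visits the origin before $d_j$. On it, $\rho_j$ is the start of the first excursion from the origin whose second coordinate reaches $K$. By Itô's theorem, the excursions form a Poisson point process [2, Chapter IV]. That excursion and its successors are therefore independent of all that precedes them, and their law depends on neither $u$ nor $j$.

By Fubini's theorem, we can choose $u_0$ so that all its dyadic translates are almost surely generic. Consider the successive positive times at which $\psi$ crosses the grid $u_0+2^{-n}\mathbb Z$. Each is one of countably many $\rho_j(u)$. By Step 3, the event that it is a particular one is determined by the path stopped there. This proves:

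(iii) *Given the history up to a grid crossing, the future stock and the future increments of $\psi$ have a law that depends only on the direction of the crossing.*

*Step 5: no $X_i$ is zero.* Suppose that $X_i=0$, with $i$ even. Let $t'$ be the last empty time before $t_i$. Then $\psi$ equals a constant $u$ on $[t',t_{i+1}]$, and $s-A_u$ is constant there. Choose rationals

$$0\le q_0\le t'<q_1<t_i<q<t_{i+1},$$

with $s<K$ on $[q_0,t']$.

Since $\psi\ge u$ on $[q_0,q]$, no rise of $A_u$ there exceeds $K$. For $u'>u$, however, $A_{u'}$ rises by at least $K$ on $[t',t_i]$, and it continues to rise just after $t_i$ because $p(t_i)=u$. So $u$ is the largest level with no rise exceeding $K$ on $[q_0,q]$. It is thus known at time $q$.

At time $t_{i+1}$, the pair $(p,A_u)$ visits the point $(u,\max_{[q_1,q]}A_u-K)$. This point is known at time $q$, and it differs from the position of the pair at $q$. The visit has conditional probability zero. Indeed, on $\{p=u\}$ the values of $A_u$ are the values and left limits of a stable process of index $1/2$, for which points are polar [2, Chapters II and VIII]. A union over the rationals finishes the argument. Odd $i$ is the mirror case.

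*Step 6: exponential laws.* Let $R$ be the rise of $\psi$ from an upward grid crossing until the reservoir next empties. It is positive and finite. Applying (iii) at the crossing of a level $x$ higher gives

$$P(R>x+x')=P(R>x)\,P(R>x')$$

for positive dyadic $x$ and $x'$. So $R$ is exponential, with some mean $m_\uparrow$. Likewise, the remaining fall after a downward crossing is exponential, with some mean $m_\downarrow$.

Now apply (iii) at the first crossing of the $n$-th grid after $t_i$. The history at that time includes $X_1,\dots,X_{i-1}$. By Step 5, for large $n$ this crossing precedes $t_{i+1}$, and the remaining move differs from $X_i$ by at most $2^{-n}$. Letting $n\to\infty$ shows that $X_i$ is independent of its predecessors. It is exponential, with mean $m_\uparrow$ for even $i$ and $m_\downarrow$ for odd $i$.

*Step 7: the mean.* Let $\hat\psi$ solve the cyclic programme on $[0,T]$ for the same price path. Facts (i) and (ii) hold for $\hat\psi$ inside $(0,T)$.

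Take a level generic for both water prices, and suppose that one of them crosses it $n$ times in $(0,T)$. By (ii), $A$ alternately falls and rises by at least $K$ on $n-1$ consecutive intervals. By (i), the other water price crosses the level at least $n-2$ times.

The total variation of a continuous function is the integral of its crossing numbers. By (12), both water prices lie in a range of order $\sqrt T$ in probability. Their variations therefore differ by a term of that order. So Corollary 3 shows that the total rise and the total fall of $\psi$ on $[0,T]$, divided by $T$, both tend in probability to

$$r=\frac{\sigma H}{2\sqrt K}.$$

Let $n(T)$ be the number of complete fillings by time $T$. The law of large numbers now gives $m_\uparrow=m_\downarrow=:m$, and $n(T)/T\to r/m$ in probability.

The net changes $X_{2i}-X_{2i+1}$ are independent, with mean zero and variance $2m^2$. Incomplete moves at the two ends are negligible on the scale $\sqrt T$. By Anscombe's theorem on randomly indexed sums, $\psi(T)/\sqrt T$ is asymptotically normal with variance $2mr$.

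But $\psi(T)-p(T)$ is bounded in probability, by (12). Hence $2mr=\sigma^2$. This gives $m=\sigma\sqrt K/H$ and $r/m=H^2/2K$. ∎
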